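\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance Reduction for Muon with Coupled Layers\\
Costs the Fourth Root of the Layer Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum variance reduction (MVR) improves the complexity of Muon-type optimizers from $\epsilon^{-4}$ to $\epsilon^{-3}$. The layer-wise version of this result rests on assumptions that hold only when the loss is a sum of functions of single layers. We determine how much of the speedup survives when the layers are coupled, and smoothness and Hessian variance are bounded only within each layer. For two or more layers with $D$ parameters each, the leading term of the minimax complexity is $\min\{D^{1/4}\epsilon^{-3},\epsilon^{-4}\}$. Our upper and lower bounds match in every problem parameter, up to logarithmic factors, provided that the layers are large and the Hessian noise does not exceed the smoothness constant. They cover the spectral, sign, row, column and Euclidean norms. The upper bound is attained by Gluon-MVR with layer sampling. The lower bound holds for all randomized algorithms, even with adaptive reuse of samples. In particular, for $n\times n$ layers whose Hessian noise is comparable to their curvature, variance reduction improves the worst case only if the batch needed for one accurate gradient exceeds the width $n$.
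\end{abstract}

\section{INTRODUCTION}

Muon \citep{jordan} and Scion \citep{pethick} have become serious competitors of Adam for training large networks. They update each layer through a linear minimization oracle (LMO) over a norm ball chosen for that layer. Gluon \citep{riabinin} analyzes such methods with one set of smoothness constants per layer. \citet{qian} added the momentum variance reduction (MVR) of \citet{storm} to Gluon. With one Hessian-variance constant per layer, they improved the convergence rate from $\cO(K^{-1/4})$ to $\cO(K^{-1/3})$.

The problem under study is
\begin{equation}\label{eq:problem}
\min_{X\in\cS}\big\{f(X):=\E_{\xi\sim\mathcal D}[f_\xi(X)]\big\},
\qquad X=[X_1,\dots,X_p]\in\cS=\cS_1\times\dots\times\cS_p,
\end{equation}
where the layers $\cS_i$ are finite-dimensional inner product spaces, $f$ and $f_\xi$ are continuously differentiable, and $f$ is bounded below.

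Assumption 5 of \citet{qian}, which comes from Gluon, bounds $\nabla_if(X)-\nabla_if(Y)$ by a multiple of $\|X_i-Y_i\|_{(i)}$ for all $X,Y$. Taking $X_i=Y_i$ shows that $\nabla_i f$ depends only on $X_i$. Hence $f(X)=\sum_if_i(X_i)$. Their Assumption 8 imposes the same separability on the noise. The losses of deep networks do not have this form. The natural repair is to require both inequalities only when $X$ and $Y$ differ in layer $i$ alone. This keeps the per-layer constants and assumes nothing further about how the layers interact. Our goal is to find out whether variance reduction is still faster in this setting, and by how much.

The answer depends on the number $D$ of parameters in a layer. Let $L$ and $\delta$ be the smoothness and Hessian-variance constants within a layer. Let $\sigma^2$ be the gradient variance, $\Delta$ the initial gap, and $\rho$ the constant relating the dual norm to the Euclidean norm. Under the conditions of Theorem~\ref{th:lower}, the optimal number of stochastic gradients is
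\begin{equation}\label{eq:main}
\widetilde\Theta\left(\frac{L\Delta+\rho^2\sigma^2}{\epsilon^2}
+\min\left\{D^{1/4}\,\frac{\rho^2\sigma\delta\Delta}{\epsilon^3},\
\frac{\rho^2\sigma^2L\Delta}{\epsilon^4}\right\}\right),
\end{equation}
where $\widetilde\Theta$ hides logarithmic factors. The factor $D^{1/4}$ comes on top of the usual norm-conversion factor $\rho^2$, and it is present already for two Euclidean layers.

\paragraph{Related Work}
For a single Euclidean block, \citet{arjevani} proved that $\epsilon^{-4}$ is optimal under bounded variance and that $\epsilon^{-3}$ is optimal under mean-squared smoothness. Variance-reduced versions of Muon were analyzed by \citet{sfyraki}, \citet{chang} and \citet{huang}. These works treat the parameters as one block, so their constants include all interactions between layers. The layer-wise analysis of \citet{qian} is the closest to ours, and we use the estimator of their Gluon-MVR-1. The separable form of the smoothness assumption also appears in later work \citep{qian26}.

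Smoothness within a block is the standard assumption for coordinate descent \citep{nesterov}. Drop-Muon \citep{drop} combines LMO steps with layer sampling, which we adopt, and has rate $\cO(K^{-1/4})$. \citet{cai} obtain variance reduction for a cyclic block method, using additional Lipschitz conditions across blocks. It is classical that regularity in each variable implies some joint regularity; see \citet{krantz}. We need a mean-square form of this principle with the right dependence on dimension, and our proof of it uses the dyadic identity of \citet{marchaud}.

\citet{zhanglin} and \citet{hubler} prove dimension-dependent lower bounds in the spectral norm. They assume only a moment bound on the noise, so their bounds do not address variance reduction. Our lower bound borrows the chain of hidden directions, and the treatment of large queries, from \citet{carmon} and \citet{arjevani}. As in \citet{peng}, each hidden direction is essentially the mean of many weakly informative sample gradients. The main new ingredient is Lemma~\ref{lm:hide}. It gives a bounded function that reveals no more to the algorithm than a linear one.

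\paragraph{Contributions}
Our results are the following.\\
i), We show that the Hessian variance within layers controls the gradient noise across layers, at the price of a factor $D^{1/4}$ and a logarithm (Lemma~\ref{lm:cross}).\\
ii), We deduce that Gluon-MVR with layer sampling attains \eqref{eq:main}. The analysis allows arbitrary layer norms, different constants for different layers, and $(L^0,L^1)$-smoothness (Theorem~\ref{th:upper}).\\
iii), Our main result is that no algorithm improves on \eqref{eq:main} by more than logarithmic factors (Theorem~\ref{th:lower}). Consequently, no dimension-free improvement over $\epsilon^{-4}$ is possible for coupled layers, however small $\delta>0$ is.

\section{GLUON-MVR FOR COUPLED LAYERS}

We begin with the assumptions. Layer $i$ carries the Euclidean norm $\|\cdot\|_2$ and a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$. For $H\in\cS_i$, the point $X+H$ is obtained by adding $H$ to layer $i$ and leaving the other layers fixed. We write $\Phi_\xi:=f_\xi-f$ for the noise, and $\|Y\|_{L_2}:=(\E\|Y\|_2^2)^{1/2}$ for a random vector $Y$. The following inequalities are required for all $i$, $X\in\cS$ and $H\in\cS_i$.

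\begin{assumption}[Smoothness within a layer]\label{as:smooth}
\[
\|\nabla_if(X+H)-\nabla_if(X)\|_{(i)\star}\le\big(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\big)\|H\|_{(i)}.
\]
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
$\E[\nabla f_\xi(X)]=\nabla f(X)$ and $\|\nabla_i\Phi_\xi(X)\|_{L_2}\le\sigma$.
\end{assumption}

\begin{assumption}[Norm comparison]\label{as:rho}
$\|H\|_{(i)\star}\le\rho\|H\|_2$. By duality, this is equivalent to $\|H\|_2\le\rho\|H\|_{(i)}$.
\end{assumption}

\begin{assumption}[Hessian variance within a layer]\label{as:hv}
$\|\nabla_i\Phi_\xi(X+H)-\nabla_i\Phi_\xi(X)\|_{L_2}\le\delta_i\|H\|_{(i)}$.
\end{assumption}

These are Assumptions 5--8 of \citet{qian}, restricted to pairs of points that differ in one layer. As in that work, we measure stationarity by
\[
\cG(X):=\sum_{i=1}^pt_i\|\nabla_if(X)\|_{(i)\star},
\]
with weights $t_i>0$, which we normalize so that $\sum_it_i=1$.

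MVR must track the gradient of layer $i$ while the other layers move. Assumption~\ref{as:hv} does not mention such moves, but it does restrict their effect. Let $Z_i$ be a standard Gaussian vector in $\cS_i$, and define
\[
\kappa:=\max_i\big(\rho^2\,\E\|Z_i\|_{(i)}^2\big)^{1/4}.
\]
Assumption~\ref{as:rho} gives $\kappa\ge(\dim\cS_i)^{1/4}\ge1$. For the usual layer norms, $\kappa$ is of order $D^{1/4}$ up to a logarithm (Lemma~\ref{lm:norms}).

\begin{lemma}\label{lm:cross}
Let Assumptions \ref{as:var}, \ref{as:rho} and \ref{as:hv} hold. For all layers $i,j$, all $X\in\cS$ and $H\in\cS_j$, and every integer $N\ge0$,
\[
\|\nabla_i\Phi_\xi(X+H)-\nabla_i\Phi_\xi(X)\|_{L_2}\le2N\kappa\sqrt{\delta_i\delta_j}\,\|H\|_{(j)}+2^{1-N}\sigma .
\]
\end{lemma}

Algorithm~\ref{alg} maintains the momentum of Gluon-MVR-1 in every layer and moves one random layer per iteration. We write $f_{\mathcal B}$ for the average of $f_\xi$ over a batch $\mathcal B$.

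\begin{algorithm}[h]
\caption{Gluon-MVR with layer sampling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^0\in\cS$, step size $\eta>0$, momentum parameter $\alpha\in(0,1]$, batch size $b$
\State Let $M^0$ be the average of $\lceil b/\alpha\rceil$ independent stochastic gradients at $X^0$
\For{$k=0,1,\dots,K-1$}
\State Draw $j$ uniformly from $\{1,\dots,p\}$, and set $X_i^{k+1}=X_i^k$ for $i\ne j$
\State Choose $X_j^{k+1}\in\arg\min\{\ip{M_j^k}{Y}:\ \|Y-X_j^k\|_{(j)}\le pt_j\eta\}$
\State Draw a batch $\mathcal B$ of $b$ fresh samples
\State Set $M^{k+1}=\nabla f_{\mathcal B}(X^{k+1})+(1-\alpha)\big(M^k-\nabla f_{\mathcal B}(X^k)\big)$
\EndFor
\State \textbf{Output:} $\hat X$ drawn uniformly from $X^0,\dots,X^{K-1}$
\end{algorithmic}
\end{algorithm}

Denote $\bar L^0:=p\sum_iL_i^0t_i^2$, $\bar L^1:=p\max_iL_i^1t_i$ and $\bar\delta:=p\sum_i\delta_it_i^2$. For identical layers and $t_i=1/p$, these equal the constants of a single layer.

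\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:smooth}--\ref{as:hv} hold, $f(X^0)-\inf f\le\Delta$ and $\eta\bar L^1\le1$. Put $N:=\lceil\log_2(1/\alpha)\rceil$. Then the output of Algorithm~\ref{alg} satisfies
\[
\E[\cG(\hat X)]\le\frac{2\Delta}{\eta K}+\bar L^0\eta+12\rho\sigma\sqrt{\frac\alpha b}+\frac{8N\kappa\rho\bar\delta\eta}{\sqrt{\alpha b}}.
\]
\end{theorem}

\subsection{Choices of Parameters}

Two choices are useful. The first is MVR with batch size one. The second turns MVR off and uses large batches.

\begin{corollary}\label{co:upper}
Under the conditions of Theorem~\ref{th:upper}, let $0<\epsilon\le\rho\sigma$. The precision $\E[\cG(\hat X)]\le\epsilon$ is reached with the following numbers of stochastic gradients.

1. For $b=1$ and $\alpha=(\epsilon/(48\rho\sigma))^2$,
\[
\cO\left(\frac{\bar L^0\Delta+\rho^2\sigma^2}{\epsilon^2}+\frac{\bar L^1\Delta}{\epsilon}
+\kappa\,\frac{\rho^2\sigma\bar\delta\Delta}{\epsilon^3}\log\frac{2\rho\sigma}{\epsilon}\right).
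\]

2. For $\alpha=1$ and $b=\lceil(48\rho\sigma/\epsilon)^2\rceil$,
\[
\cO\left(\frac{\rho^2\sigma^2}{\epsilon^2}\Big(1+\frac{\bar L^0\Delta}{\epsilon^2}+\frac{\bar L^1\Delta}{\epsilon}\Big)\right).
\]
\end{corollary}

\section{LOWER BOUND FOR COUPLED LAYERS}

In this section, we show that the better of these two choices is optimal. We take $p\ge2$ identical layers, with $t_i=1/p$, $L_i^0=L$, $L_i^1=0$, $\delta_i=\delta$ and $X^0=0$.

{\bf Oracle.} Independent samples $\xi^1,\xi^2,\ldots\sim\mathcal D$ are drawn in advance. In each call, the algorithm chooses an index $l$ and a point $X$, and receives $f_{\xi^l}(X)$ and $\nabla f_{\xi^l}(X)$. Its choices may depend on all earlier answers and on its own randomness. Thus it may reuse any sample, adaptively, at any number of points. Let $K_\epsilon$ be the least number of calls with which some algorithm guarantees $\E[\cG(\hat X)]\le\epsilon$ on all problems satisfying Assumptions \ref{as:smooth}--\ref{as:hv} and $f(0)-\inf f\le\Delta$.

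\begin{assumption}[Layer norm]\label{as:norm}
Every layer is $\R^D$ with the same norm, and a standard Gaussian vector $Z\in\R^D$ satisfies
\[
\E\|Z\|_{(i)\star}\ge\tfrac14\rho\sqrt D,\qquad \rho^2\,\E\|Z\|_{(i)}^2\le16D\log(2D).
\]
\end{assumption}

The next lemma verifies this for the layer norms of Muon and Scion.

\begin{lemma}\label{lm:norms}
Let $\rho$ be the smallest constant allowed by Assumption~\ref{as:rho}. On $\R^{m\times n}$, with $D=mn$, Assumption~\ref{as:norm} holds for the spectral norm, the Euclidean norm, the maximum row norm, the maximum column norm and the maximum entry norm, and for all their positive multiples.
\end{lemma}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, let Assumptions \ref{as:rho} and \ref{as:norm} hold, and put $\ell:=\log(D\rho\sigma/\epsilon)$. Suppose that
\begin{equation}\label{eq:regime}
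0<\rho\delta\le L,\qquad 0<\epsilon\le c\min\{\rho\sigma,\sqrt{L\Delta}\},\qquad D\ge C\ell\,\frac{L\Delta}{\epsilon^2}.
\end{equation}
Then
\[
K_\epsilon\ge c\left(\frac{L\Delta+\rho^2\sigma^2}{\epsilon^2}
+\min\left\{\ell^{-1/2}D^{1/4}\,\frac{\rho^2\sigma\delta\Delta}{\epsilon^3},\
\frac{\rho^2\sigma^2L\Delta}{\epsilon^4}\right\}\right).
\]
\end{theorem}

Assumption~\ref{as:norm} gives $\kappa\le2(D\log(2D))^{1/4}$. Taking the smaller bound in Corollary~\ref{co:upper} therefore yields the following.

\begin{corollary}\label{co:minimax}
Under the conditions of Theorem~\ref{th:lower}, the reverse inequality holds with $c$ replaced by another absolute constant and $\ell^{-1/2}$ replaced by $\ell^{5/4}$. Hence $K_\epsilon$ is given by \eqref{eq:main}.
\end{corollary}

The last condition in \eqref{eq:regime} is the usual large-scale regime: up to a logarithm, a layer has at least as many parameters as the noiseless method has iterations. The first condition says that the Hessian noise, converted to the dual norm, is at most $L$. For Euclidean layers, it holds whenever $L$ is a mean-squared smoothness constant of each layer. If $\rho\delta>L$, the lower bound still holds with $L/\rho$ in place of $\delta$, but we do not know whether the upper bound is tight.

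\subsection{When Variance Reduction Helps}

For separable problems with the same constants, Theorem 2 of \citet{qian} gives the term $\rho^2\sigma\delta\Delta/(p\epsilon^3)$. Coupling multiplies this term by $pD^{1/4}$, up to logarithms, until it reaches the complexity of the method without MVR.

Consider $n\times n$ layers with $\rho\delta$ of order $L$. Let $b_\epsilon:=\rho^2\sigma^2/\epsilon^2$, the batch size that guarantees one $\epsilon$-accurate gradient. Then Corollary~\ref{co:minimax} reads
\[
K_\epsilon=\widetilde\Theta\left(b_\epsilon+\frac{L\Delta}{\epsilon^2}\min\big\{\sqrt{n\,b_\epsilon},\ b_\epsilon\big\}\right).
\]
The single-block theory has $\sqrt{b_\epsilon}$ in place of this minimum. For coupled layers with $b_\epsilon\le n$, no form of variance reduction gains more than a logarithmic factor over plain minibatching. These are worst-case statements, and they do not exclude gains on a particular network.

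\subsection{Outline of the Construction}

The exponent $1/4$ can be seen in the noise $G(y)\ip{\omega}{x}$. Here $x$ is a linear read-out, $\omega\in\R^D$ is an isotropic random feature of length about $s$, and an earlier layer $y$ switches the feature on through a gate $G$. The Hessian noise across the two layers is of order $s$. Suppose we cut the noise off at $\|x\|_2\approx R$. Then the Hessian noise is $s/R$ within $x$, and $sR/\sqrt D$ within $y$. Both equal $sD^{-1/4}$ when $R=D^{1/4}$.

We want this noise to hide a descent direction $v$. The signal should behave like $G(y)\ip vx$ on the whole ball of radius $R$. Otherwise two evaluations of one sample could cancel the noise and expose $v$. But $\ip vx$ reaches the value $R$ on this ball, which can make the curvature in $y$ too large. Lemma~\ref{lm:hide} removes the conflict. It gives a bounded smooth function which, at the points the algorithm can find, equals $\ip vx$ minus a function of the sample gradients already observed. We then chain many hidden directions, all in the same layer $x$, and let the layer $y$ record the progress.

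\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{PROOFS FOR GLUON-MVR WITH LAYER SAMPLING}

\subsection{Proof of Lemma \ref{lm:cross}}

For $N=0$, the claim follows from Assumption~\ref{as:var}. For $N\ge1$ and $i=j$, it follows from Assumption~\ref{as:hv} and $\kappa\ge1$. Now let $i\ne j$. Fix $a>0$, and define a random function of $V\in\cS_i$ by
\begin{align*}
\phi(V)&:=\Phi_\xi(X+V)-2\Phi_\xi(X+V+aH)+\Phi_\xi(X+V+2aH)\\
&=\int_0^a\ip{\nabla_j\Phi_\xi(X+V+(z+a)H)-\nabla_j\Phi_\xi(X+V+zH)}{H}\,dz .
\end{align*}
We apply Assumption~\ref{as:hv} in layer $j$, together with Assumption~\ref{as:rho}, and then in layer $i$. For every $V$, this gives
\begin{equation}\label{eq:phi}
\|\phi(V)\|_{L_2}\le\rho\delta_ja^2\|H\|_{(j)}^2,\qquad
\|\nabla\phi(V)-\nabla\phi(0)\|_{L_2}\le4\delta_i\|V\|_{(i)} .
\end{equation}
Let $Z=Z_i$ be independent of $\xi$, and let $h>0$. By \eqref{eq:phi} and Tonelli's theorem, $\phi(hZ)$ and $\nabla\phi(hZ)$ are square integrable in $Z$ for almost every $\xi$. Gaussian integration by parts then gives
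\[
\nabla\phi(0)=\E_Z[\nabla\phi(0)-\nabla\phi(hZ)]+\frac1h\E_Z[\phi(hZ)Z].
\]
The coordinates of $Z$ are orthonormal random variables, so Bessel's inequality gives $\|\E_Z[\phi(hZ)Z]\|_2^2\le\E_Z[\phi(hZ)^2]$. Using \eqref{eq:phi} and the definition of $\kappa$, we obtain
\begin{equation}\label{eq:second}
\|\nabla\phi(0)\|_{L_2}\le\inf_{h>0}\left\{\frac{4\delta_i\kappa^2h}{\rho}+\frac{\rho\delta_ja^2\|H\|_{(j)}^2}{h}\right\}
=4\kappa\sqrt{\delta_i\delta_j}\,a\|H\|_{(j)} .
\end{equation}
Put $Y(a):=\nabla_i\Phi_\xi(X+aH)$, so that $\nabla\phi(0)=Y(0)-2Y(a)+Y(2a)$. Telescoping the quantities $2^{-l}(Y(2^l)-Y(0))$ yields
\[
Y(1)-Y(0)=2^{-N}\big(Y(2^N)-Y(0)\big)-\sum_{l=0}^{N-1}2^{-l-1}\big(Y(0)-2Y(2^l)+Y(2^{l+1})\big).
\]
The first term has $L_2$ norm at most $2^{1-N}\sigma$. By \eqref{eq:second}, each summand has $L_2$ norm at most $2\kappa\sqrt{\delta_i\delta_j}\|H\|_{(j)}$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

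Denote $\mu_i^k:=M_i^k-\nabla_if(X^k)$. The update rule gives
\[
\mu_i^{k+1}=(1-\alpha)\mu_i^k+\frac1b\sum_{\xi\in\mathcal B}
\Big[\alpha\nabla_i\Phi_\xi(X^{k+1})+(1-\alpha)\big(\nabla_i\Phi_\xi(X^{k+1})-\nabla_i\Phi_\xi(X^k)\big)\Big].
\]
Condition on the past and on the sampled layer $j$. The brackets are then independent and have mean zero. By Lemma~\ref{lm:cross} and $2^{-N}\le\alpha$, each has $L_2$ norm at most $3\alpha\sigma+2N\kappa\sqrt{\delta_i\delta_j}\,pt_j\eta$. Since $\E_j[\delta_jp^2t_j^2]=\bar\delta$, Minkowski's inequality gives
\[
\E\|\mu_i^{k+1}\|_2^2\le(1-\alpha)^2\E\|\mu_i^k\|_2^2+\frac{a_i^2}b,\qquad
a_i:=3\alpha\sigma+2N\kappa\eta\sqrt{\delta_i\bar\delta}.
\]
Moreover, $\E\|\mu_i^0\|_2^2\le\alpha\sigma^2/b\le a_i^2/(\alpha b)$. By induction, $\E\|\mu_i^k\|_2^2\le a_i^2/(\alpha b)$ for all $k$. The Cauchy--Schwarz inequality gives $\sum_it_i\sqrt{\delta_i}\le\sqrt{\bar\delta}$. Together with Assumption~\ref{as:rho}, this implies
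\begin{equation}\label{eq:error}
\sum_{i=1}^pt_i\E\|\mu_i^k\|_{(i)\star}\le3\rho\sigma\sqrt{\frac\alpha b}+\frac{2N\kappa\rho\bar\delta\eta}{\sqrt{\alpha b}} .
\end{equation}

The step $H=X_j^{k+1}-X_j^k$ satisfies $\ip{M_j^k}H=-pt_j\eta\|M_j^k\|_{(j)\star}$ and $\|H\|_{(j)}\le pt_j\eta$. Integrating Assumption~\ref{as:smooth} along this step, we get
\begin{align*}
f(X^{k+1})\le{}& f(X^k)-pt_j\eta\big(\|\nabla_jf(X^k)\|_{(j)\star}-2\|\mu_j^k\|_{(j)\star}\big)\\
&+\frac{p^2t_j^2\eta^2}2\big(L_j^0+L_j^1\|\nabla_jf(X^k)\|_{(j)\star}\big).
\end{align*}
We average over $j$ and use $pt_j\eta L_j^1\le1$ to obtain
\[
\frac\eta2\E[\cG(X^k)]\le\E[f(X^k)-f(X^{k+1})]+\frac{\bar L^0\eta^2}2+2\eta\sum_{i=1}^pt_i\E\|\mu_i^k\|_{(i)\star}.
\]
Summing over $k$ and inserting \eqref{eq:error} proves the theorem. \qed

\subsection{Proof of Corollary \ref{co:upper}}

In both cases, take
\[
\eta=\min\left\{\frac\epsilon{4\bar L^0},\ \frac1{\bar L^1},\ \frac{\epsilon\sqrt{\alpha b}}{32N\kappa\rho\bar\delta}\right\},\qquad
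K=\left\lceil\frac{8\Delta}{\eta\epsilon}\right\rceil,
\]
omitting entries with zero denominator. Note that $N=0$ in the second case. Each term in Theorem~\ref{th:upper} is then at most $\epsilon/4$. The algorithm evaluates at most $\lceil b/\alpha\rceil+2bK$ stochastic gradients, which gives both bounds. \qed

\section{THE HARD INSTANCE FOR TWO EUCLIDEAN LAYERS}

In this section, the layers are $x,y\in\R^d$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{proposition}\label{pr:hard}
Let $s\ge200$, $T\ge1$ and $d\ge CT\log(sd)$, with $T$ and $d$ integers. Consider any row of the table below, and any algorithm that makes fewer than the stated number of calls. There is a problem $F=\E[F_\xi]$ with the stated parameters on which the output satisfies $\E[\|\nabla_xF\|+\|\nabla_yF\|]\ge c$.
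\[
\begin{array}{c|cccc|c}
&\Delta&L&\sigma&\delta&\text{calls}\\ \hline
1&CT&C\big(1+sd^{-1/4}\sqrt{\log(sd)}\big)&Cs&Csd^{-1/4}&cTs^2\\
2&CT&C&0&0&T\\
3&1&1&s&0&s^2/4
\end{array}
\]
\end{proposition}

Fix an even $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Define
\[
\zeta:=1-\chi,\quad \psi(a):=\int_0^a\zeta(z/4)\,dz,\quad
\Psi(a):=\int_0^a\zeta(2z)\chi(z/2)\,dz,\quad \pi_R(x):=\chi(\|x\|/R)\,x .
\]
We use the following elementary facts.
\begin{itemize}
\item $\psi$ vanishes on $[-4,4]$, $0\le\psi'\le1$, and $|\psi(a)-a|\le8$.
\item $\Psi$ vanishes on $[-\frac12,\frac12]$, $|\Psi|\le4$, $0\le\Psi'\le1$, and $\Psi'(a)=1$ for $1\le|a|\le2$.
\item $\pi_R$ is the identity on the ball of radius $R$, and $\|\pi_R\|\le2R$. Its first and second derivatives are bounded by $C$ and $C/R$, respectively.
\item A nonnegative function $G$ with $\|\nabla^2G\|\le C$ satisfies $\|\nabla G\|^2\le2CG$. In particular, $(\zeta')^2\le C\zeta$.
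\end{itemize}

\subsection{Two Technical Lemmas}

Let $r\ge100$ and $v,u_1,\dots,u_d\in\R^d$, and put $g_j:=v+ru_j$. Define $\theta(x)$ as the solution of
\begin{equation}\label{eq:theta}
\theta+\frac1{r^2}\sum_{j=1}^d\psi\big(\theta+r\ip{u_j}x\big)=\ip vx .
\end{equation}
For $I\subseteq\{1,\dots,d\}$, define $Q_I(x)$ as the solution of
\begin{equation}\label{eq:Q}
Q-\frac1{r^2}\sum_{j\in I}\psi\big(\ip{g_j}x-Q\big)=0 .
\end{equation}
In both equations, the left-hand side has derivative at least $1$ in the unknown. Hence the solutions exist, are unique, and are smooth in $x$. Note that the function $Q_I$ is determined by $(g_j)_{j\in I}$. Finally, set
\begin{equation}\label{eq:P}
\varphi(x):=\frac1{r^2}\sum_{j=1}^d\zeta\big(r\ip{u_j}x\big),\qquad
P(x):=\theta(x)\,\chi(\theta(x))\,\chi(\varphi(x)).
\end{equation}

\begin{lemma}\label{lm:hide}
Assume that
\begin{equation}\label{eq:frame}
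0.9\le\|v\|\le1.1\qquad\text{and}\qquad\sum_{j=1}^d\ip{u_j}h^2\le9\|h\|^2\quad\text{for all }h\in\R^d .
\end{equation}

1. We have $P(0)=0$ and $\nabla P(0)=v$. Moreover, $|P|$, $\|\nabla P\|$ and $\|\nabla^2P\|$ are at most $C$ everywhere.

2. Let $|I|\le10^{-4}r^2$ and $z_I:=v-\frac1r\sum_{j\in I}u_j$. Suppose that $|\ip{z_I}x|<\frac12$, and that $r|\ip{u_j}x|<1$ for all $j\notin I$. Then $P=\ip v\cdot-Q_I$ in a neighborhood of $x$.
\end{lemma}

\begin{proof}
1. Put $a_j:=\theta+r\ip{u_j}x$ and $\Gamma:=1+r^{-2}\sum_j\psi'(a_j)\ge1$. Differentiating \eqref{eq:theta} twice gives
\[
\Gamma\,\nabla\theta=v-\frac1r\sum_j\psi'(a_j)u_j,\qquad
\Gamma\,\ip{\nabla^2\theta\,h}h=-\frac1{r^2}\sum_j\psi''(a_j)\big(\ip{\nabla\theta}h+r\ip{u_j}h\big)^2 .
\]
At $x=0$, we have $\theta=\varphi=0$ and $a_j=0$. Hence $P(0)=0$ and $\nabla P(0)=v$.

The function $P$ vanishes outside the closed set $\{|\theta|\le2,\ \varphi\le2\}$. It therefore suffices to bound the derivatives of $\theta$ and $\varphi$ on this set. There, $|a_j|>4$ implies $r|\ip{u_j}x|>2$, and so $\zeta(r\ip{u_j}x)=1$. Thus at most $r^2\varphi\le2r^2$ indices contribute to the two sums above. By \eqref{eq:frame}, we have $\|\sum_j\beta_ju_j\|\le3\|\beta\|$ for all $\beta\in\R^d$. Consequently,
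\[
\|\nabla\theta\|\le1.1+3\sqrt2,\qquad
|\ip{\nabla^2\theta\,h}h|\le\frac C{r^2}\big(2r^2\|\nabla\theta\|^2+9r^2\big)\|h\|^2\le C\|h\|^2 .
\]
In the same way, $\|\nabla\varphi\|^2\le9r^{-2}\sum_j\zeta'(r\ip{u_j}x)^2\le C\varphi\le C$, and $|\ip{\nabla^2\varphi\,h}h|\le C\sum_j\ip{u_j}h^2\le C\|h\|^2$.

2. Let $\tilde\theta$ solve \eqref{eq:theta} with the sum restricted to $I$. Since $|\psi(a)-a|\le8$, we have
\[
\Big|\big(1+|I|/r^2\big)\tilde\theta-\ip{z_I}x\Big|\le8|I|/r^2,
\]
and hence $|\tilde\theta|<1$. For $j\notin I$, it follows that $|\tilde\theta+r\ip{u_j}x|<2$, so the omitted terms vanish. By uniqueness, $\theta(x)=\tilde\theta$. Also $\varphi(x)\le|I|/r^2\le1$, and thus $P(x)=\tilde\theta$. The number $Q=\ip vx-\tilde\theta$ satisfies $\ip{g_j}x-Q=\tilde\theta+r\ip{u_j}x$, so it solves \eqref{eq:Q}. This proves the identity at $x$. The conditions on $x$ are open, so the identity holds near $x$ as well.
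\end{proof}

The second lemma concerns the layer $y$. Let $y_1,\dots,y_T$ be disjoint blocks of $d_0:=\lfloor d/T\rfloor$ coordinates of $y$. Given unit vectors $e_1,\dots,e_T\in\R^{d_0}$ and a radius $R_1\ge1$, put $G_0:=1$ and, for $\tau=1,\dots,T$,
\[
w_\tau:=\ip{e_\tau}{\pi_{R_1}(y_\tau)},\qquad G_\tau:=\zeta(w_\tau),\qquad
\Sigma_\tau:=\sum_{\tau'=\tau}^TG_{\tau'},\qquad \Lambda_\tau:=G_{\tau-1}\,\chi(2\Sigma_\tau).
\]
We call $\tau$ a link and $G_\tau$ its gate. The weights $\Lambda_\tau$ select the link that follows the last open gate.

\begin{lemma}\label{lm:select}
At every $y$, we have $\sum_\tau\Lambda_\tau\le2$. Moreover, for every vector $h$ and all real random variables $a_\tau$ with $\E[a_\tau^2]\le1$,
\[
\Big\|\sum_\tau a_\tau\nabla\Lambda_\tau\Big\|_{L_2}\le C,\qquad
\Big\|\sum_\tau a_\tau\nabla^2\Lambda_\tau h\Big\|_{L_2}\le C\|h\| .
\]
The constant does not depend on $R_1$.
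\end{lemma}

\begin{proof}
The gate $G_\tau$ depends only on block $\tau$ and satisfies $\|\nabla^2G_\tau\|\le C$. Hence $\|\nabla G_\tau\|^2\le CG_\tau$, $\|\nabla\Sigma_\tau\|^2\le C\Sigma_\tau$ and $\|\nabla^2\Sigma_\tau\|\le C$. It follows that $\chi_\tau:=\chi(2\Sigma_\tau)$ has first and second derivatives bounded by $C$.

The function $\Lambda_\tau$ vanishes near $y$ unless $\tau\in\mathcal T:=\{\tau:\Sigma_\tau(y)\le1\}$. If $\mathcal T$ is nonempty, with least element $\tau_0$, then
\begin{equation}\label{eq:gates}
\sum_{\tau\in\mathcal T}G_{\tau-1}\le1+\Sigma_{\tau_0}\le2 .
\end{equation}
This proves the first claim. Next, the product rule gives
\begin{align*}
\nabla\Lambda_\tau&=\big[\chi_\tau\nabla G_{\tau-1}\big]+\big[G_{\tau-1}\nabla\chi_\tau\big],\\
\nabla^2\Lambda_\tau h&=\big[\chi_\tau\nabla^2G_{\tau-1}h+\ip{\nabla\chi_\tau}h\nabla G_{\tau-1}\big]
+\big[\ip{\nabla G_{\tau-1}}h\nabla\chi_\tau+G_{\tau-1}\nabla^2\chi_\tau h\big].
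\end{align*}
In each line, the first bracket lies in block $\tau-1$, so these brackets are orthogonal for different $\tau$. By \eqref{eq:gates}, their squared norms sum to at most $C$ in the first line and $C\|h\|^2$ in the second. The norms of the second brackets sum to at most $C$ and $C\|h\|$, respectively. Here we use $|\ip{\nabla G_{\tau-1}}h|\le C\sqrt{G_{\tau-1}}\|h_{\tau-1}\|$, the Cauchy--Schwarz inequality and \eqref{eq:gates}. Orthogonality for the first brackets and Minkowski's inequality for the second ones finish the proof.
\end{proof}

\subsection{Definition and Properties of the Instance}

Set
\[
r:=\min\Big\{s,\frac{\sqrt d}{100}\Big\},\quad q:=\frac{r^2}{s^2},\quad R:=d^{1/4},\quad
\gamma:=5\sqrt{\frac{\log(sd)}d},\quad A:=A_0+4rR\gamma .
\]
The absolute constants $A_0,B,R_1\ge1$ and $\nu\in(0,0.1]$ are fixed in Lemma~\ref{lm:large}. The constant in the condition $d\ge CT\log(sd)$ is chosen after them. In particular, we may assume that $r\ge200$, that $\gamma\le0.03$, and that $R$ exceeds any given absolute constant.

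For each link $\tau$, take vectors $v_\tau,u_{\tau,1},\dots,u_{\tau,d}$ satisfying \eqref{eq:frame}. Let $P_\tau$, $Q_{\tau,I}$, $z_{\tau,I}$ and $g_{\tau,j}$ be the corresponding objects from the previous subsection, and put $g_{\tau,0}:=0$. A sample $\xi=(J_1,\dots,J_T)$ consists of independent labels. Each label equals $0$ with probability $1-q$, and is uniform on $\{1,\dots,d\}$ otherwise. Define
\[
\omega_\tau:=q^{-1}g_{\tau,J_\tau}-v_\tau,\qquad U_\tau(x):=\zeta\big(4\ip{v_\tau}{\pi_2(x)}\big),
\]
and
\begin{align}
F_\xi(x,y):={}&\frac12\|x\|^2+\frac\nu4\|y\|^2-B\sum_{\tau=1}^T\Psi(w_\tau)\nonumber\\
&-\sum_{\tau=1}^T\Lambda_\tau(y)\Big[AP_\tau\big(\pi_R(x)/A\big)+\ip{\omega_\tau}{\pi_R(x)}+\nu U_\tau(x)\,w_\tau\chi(w_\tau)\Big].\label{eq:F}
\end{align}
The selected link pulls $x$ towards $v_\tau$. Once $x$ arrives, $U_\tau$ switches on and pushes $w_\tau$ upwards, which opens the gate $G_\tau$.

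We first record the moments of $\omega_\tau$:
\begin{equation}\label{eq:omega}
\|\E[\omega_\tau]\|=\Big\|\frac rd\sum_ju_{\tau,j}\Big\|\le\frac{3r}{\sqrt d}\le0.03,\qquad
\operatorname{Var}\ip{\omega_\tau}h\le\frac{Cs^2}d\|h\|^2\quad\text{for all }h .
\end{equation}
Indeed, if $q=1$, the variance is at most $\frac{r^2}d\sum_j\ip{u_{\tau,j}}h^2\le9s^2\|h\|^2/d$. If $q<1$, then $r^2=10^{-4}d$, and the variance is at most $\frac1{qd}\sum_j\ip{g_{\tau,j}}h^2\le C\|h\|^2/q\le Cs^2\|h\|^2/d$.

Let $F:=\E[F_\xi]$, and let $V_\tau(x,y)$ be the expectation of the bracket in \eqref{eq:F}. Lemma~\ref{lm:hide} and \eqref{eq:omega} give
\begin{equation}\label{eq:V}
V_\tau(0,y)=0,\qquad\|\nabla V_\tau\|\le C,\qquad\|\nabla^2V_\tau\|\le C,\qquad|V_\tau|\le C\min\{\|x\|,A\}.
\end{equation}
The last bound uses $|\ip{\E[\omega_\tau]}{\pi_R(x)}|\le6rR/\sqrt d\le A$. The constants in \eqref{eq:V} do not depend on $A_0$, $B$, $R_1$ or $\nu$.

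\begin{lemma}\label{lm:large}
The constants $A_0,B,R_1,\nu$ can be chosen so that $\|\nabla F(x,y)\|\ge\nu/4$ whenever $|w_T|\le1$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla F(x,y)\|<\nu/4$ and $|w_T|\le1$. Since $\nabla_xF=x-\sum_\tau\Lambda_\tau\nabla_xV_\tau$, we have $\|x\|\le C_1$ for an absolute constant $C_1$. Then $|V_\tau|\le C$ by \eqref{eq:V}. Lemma~\ref{lm:select} now gives $\|\nabla_y\sum_\tau\Lambda_\tau V_\tau\|\le C_2$ for an absolute constant $C_2$. Set $B:=C_2+2$.

Since $R>C_1$, the map $\pi_R$ is the identity near $x$. By Lemma~\ref{lm:hide} and \eqref{eq:omega},
\begin{equation}\label{eq:pull}
\|\nabla_xV_\tau-v_\tau\|\le CC_1/A_0+0.03+C\nu\le0.1,
\end{equation}
where the last inequality fixes $A_0$ and $\nu$. Block $\tau$ of $\nabla_yF$ shows that $\frac\nu2\|y_\tau\|\le1+C_2+CB$. We choose $R_1$ larger than the resulting bound on $\|y_\tau\|$. Then $w_\tau=\ip{e_\tau}{y_\tau}$ near $y$, for every $\tau$.

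Let $\partial_\tau$ denote the derivative along $e_\tau$ in block $\tau$. We have
\begin{equation}\label{eq:partial}
\partial_\tau F=\frac\nu2w_\tau-B\Psi'(w_\tau)-\partial_\tau\sum_{\tau'}\Lambda_{\tau'}V_{\tau'} .
\end{equation}
If $1\le|w_\tau|\le2$, this is at most $1-B+C_2=-1$, which is impossible. So every gate is locally constant, with value $0$ or $1$. Since $G_0=1$ and $G_T=0$, exactly one link $\tau$ has $G_{\tau-1}=1$ and $\Sigma_\tau=0$. Near $y$, its weight $\Lambda_\tau$ equals $1$ and all other weights vanish. Moreover, $|w_\tau|<1$.

For this link, $\nabla_xF=x-\nabla_xV_\tau$, and \eqref{eq:pull} gives $\|x-v_\tau\|\le0.2$. Hence $\|x\|\le1.3$ and $\ip{v_\tau}x\ge0.63$, so $U_\tau(x)=1$. Now \eqref{eq:partial} reads $\partial_\tau F=\frac\nu2w_\tau-B\Psi'(w_\tau)-\nu\le-\frac\nu2$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:class}
The problem \eqref{eq:F} has the parameters in row 1 of Proposition~\ref{pr:hard}.
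\end{lemma}

\begin{proof}
We have $F(0,0)=0$ and $F\ge\frac12\|x\|^2-4BT-C\|x\|\ge-CT$. This bounds the initial gap.

The Hessian of $\sum_\tau\Lambda_\tau V_\tau$ has the quadratic form
\[
\sum_\tau V_\tau\ip{\nabla^2\Lambda_\tau h}h+2\sum_\tau\ip{\nabla V_\tau}h\ip{\nabla\Lambda_\tau}h+\sum_\tau\Lambda_\tau\ip{\nabla^2V_\tau h}h .
\]
By \eqref{eq:V} and Lemma~\ref{lm:select} with deterministic coefficients, its absolute value is at most $CA\|h\|^2$. The remaining terms of $F$ have a block-diagonal Hessian of norm at most $C$. Therefore
\[
\|\nabla^2F\|\le CA\le C\big(1+sd^{-1/4}\sqrt{\log(sd)}\big).
\]

The noise is $\Phi_\xi=-\sum_\tau\Lambda_\tau(y)\ip{\tilde\omega_\tau}{\pi_R(x)}$, where $\tilde\omega_\tau:=\omega_\tau-\E[\omega_\tau]$. By \eqref{eq:omega}, we have $\|\tilde\omega_\tau\|_{L_2}\le Cs$ and $\|\ip{\tilde\omega_\tau}{\pi_R(x)}\|_{L_2}\le CsR/\sqrt d$. The bounds on $\pi_R$ and Lemma~\ref{lm:select} give, at every point,
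\begin{align*}
\|\nabla_x\Phi_\xi\|_{L_2}&\le Cs,&\|\nabla_{xx}^2\Phi_\xi\,h\|_{L_2}&\le\frac{Cs}R\|h\|,\\
\|\nabla_y\Phi_\xi\|_{L_2}&\le\frac{CsR}{\sqrt d},&\|\nabla_{yy}^2\Phi_\xi\,h\|_{L_2}&\le\frac{CsR}{\sqrt d}\|h\| .
\end{align*}
We insert $R=d^{1/4}$ and integrate the two Hessian bounds along segments, using Minkowski's inequality. This gives the stated $\sigma$ and $\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:hard}}

{\bf Row 1.} Draw all $v_\tau$ and $u_{\tau,j}$ from $\mathcal N(0,\mathrm{Id}/d)$, and all $e_\tau$ uniformly from the unit sphere of $\R^{d_0}$, independently. Let $\mathcal E$ be the event that \eqref{eq:frame} holds for every link. A standard Gaussian $d\times d$ matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ \citep{ds}. Together with the concentration of $\|v_\tau\|$, this gives $\Pr(\mathcal E^c)\le CTe^{-cd}$.

Put $n_0:=\lfloor s^2/(2\cdot10^4)\rfloor\ge1$, and consider an algorithm with fewer than $Tn_0$ calls. We treat its output as a further query, repeated if necessary, so that there are exactly $Tn_0$ queries. We divide them into $T$ consecutive epochs of length $n_0$.

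\emph{A simulated run.} For a query in epoch $\tau$, let $I$ be the set of nonzero labels $J_\tau$ of the samples queried earlier in this epoch. We answer the query with the value and gradient of a reduced function, obtained from \eqref{eq:F} by two changes. First, $w_{\tau'}$ is replaced by $0$ for all $\tau'\ge\tau$. This removes all links after $\tau$. Second, the bracket of link $\tau$ is replaced by
\begin{equation}\label{eq:reduced}
q^{-1}\ip{g_{\tau,J_\tau}}{\pi_R(x)}-A\,Q_{\tau,I}\big(\pi_R(x)/A\big).
\end{equation}
The answer involves the vectors of the links before $\tau$, and the labels $J_1,\dots,J_\tau$ of the queried sample. Apart from these, it involves only $g_{\tau,j}$ for $j\in I\cup\{J_\tau\}$. The simulated run is defined whether or not $\mathcal E$ occurs.

Call a query $(x,y)$ in epoch $\tau$ \emph{typical} if
\begin{itemize}
\item[(a)] $|I|\le10^{-4}r^2$;
\item[(b)] $|\ip{z_{\tau,I}}x|\le\gamma\|x\|$, and $|\ip{u_{\tau,j}}x|\le\gamma\|x\|$ for all $j\notin I$;
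\item[(c)] $|w_{\tau'}|<\frac12$ for all $\tau'\ge\tau$.
\end{itemize}

\emph{The simulated queries are typical.} If $q=1$, then (a) holds because $|I|\le n_0$. Let $q<1$. The labels of link $\tau$ are not used before epoch $\tau$. Thus a sample queried for the first time in this epoch has a nonzero label $J_\tau$ with probability $q$, independently of the past. So $|I|$ is dominated by a binomial variable with mean $n_0q\le\frac12\cdot10^{-4}r^2$. Since $r^2=10^{-4}d$, the Chernoff bound shows that (a) fails in some epoch with probability at most $Te^{-cd}$.

Now fix a query in epoch $\tau$. Condition on the randomness of the algorithm, on all labels, and on the vectors of the earlier links. Fix a set $I_0$ satisfying (a). The event $\{I=I_0\}$, and the query point on this event, are determined by $(g_{\tau,j})_{j\in I_0}$. The vectors $u_{\tau,j}$ with $j\notin I_0$, and $e_{\tau'}$ with $\tau'\ge\tau$, are independent of this family. So is $z_{\tau,I_0}$, because it is jointly Gaussian with the family and
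\[
\E\big[z_{\tau,I_0}\,g_{\tau,j}^\top\big]=\frac1d\Big(1-\frac1r\cdot r\Big)\mathrm{Id}=0\qquad\text{for }j\in I_0 .
\]
The covariance of $z_{\tau,I_0}$ is at most $2\,\mathrm{Id}/d$. Given $I=I_0$, condition (b) therefore fails with probability at most $2(d+1)e^{-\gamma^2d/4}\le4d(sd)^{-6}$. Since $\|\pi_{R_1}\|\le2R_1$, the spherical cap bound shows that (c) fails with probability at most $2T\exp(-d_0/(32R_1^2))$.

There are at most $ds^2$ queries, and $d\ge CT\log(sd)$ with $C$ large. By a union bound, with probability at least $\frac12$ the event $\mathcal E$ occurs and all simulated queries are typical.

\emph{The true run equals the simulated run.} Assume that $\mathcal E$ occurs, and let $(x,y)$ be a typical query in epoch $\tau$. By (c), the functions $G_{\tau'}$ and $\Psi(w_{\tau'})$ vanish near $y$ for all $\tau'\ge\tau$. By (a), (b) and \eqref{eq:frame},
\[
|\ip{v_\tau}{\pi_2(x)}|\le4\gamma+\frac4r\Big\|\sum_{j\in I}u_{\tau,j}\Big\|\le4\gamma+\frac{12\sqrt{|I|}}r\le0.24 .
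\]
Hence $U_\tau$ vanishes near $x$. The point $x':=\pi_R(x)/A$ is a multiple of $x$, and $\|x'\|\le2R/A\le1/(2r\gamma)$. By (b), it satisfies the conditions in part 2 of Lemma~\ref{lm:hide}. So $P_\tau=\ip{v_\tau}\cdot-Q_{\tau,I}$ near $x'$. The term $\ip{v_\tau}{\pi_R(x)}$ now cancels in the bracket of link $\tau$, which becomes \eqref{eq:reduced}.

Thus $F_\xi$ equals the reduced function near $(x,y)$. By induction over the queries, the two runs coincide on the event found above. On this event, the output has $|w_T|<\frac12$. Averaging over the hidden vectors, we find a fixed choice in $\mathcal E$ for which this happens with probability at least $\frac12$. Lemmas \ref{lm:large} and \ref{lm:class} complete the proof for row 1.

{\bf Row 2.} Use the same construction with $s=200$, and let the oracle return the exact value and gradient of $F$. The smoothness constant is at most $C$, because $d^{-1/4}\sqrt{\log(200d)}$ is bounded. Repeat the argument with epochs of one query, so that $I=\emptyset$, and answer with the reduced function averaged over the labels. The query of epoch $\tau$ is independent of the vectors of all links $\tau'\ge\tau$. The same estimates then show that, with probability at least $\frac12$, the event $\mathcal E$ occurs and all $T$ points have $|w_T|<\frac12$. We conclude as before.

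{\bf Row 3.} This is the standard two-point argument. Take $F_\xi=\frac12(x_1-\xi)^2$, where $x_1$ is the first coordinate of $x$ and $\xi\sim\mathcal N(\pm1,s^2)$. The algorithm sees at most $s^2/4$ samples. The Kullback--Leibler divergence between the two transcripts is thus at most $\frac12$, and so is their total variation distance. For one of the signs, the output has $\|\nabla_xF\|=|x_1\mp1|\ge1$ with probability at least $\frac14$. \qed

\section{PROOFS FOR THE LOWER BOUND}

\subsection{Proof of Lemma \ref{lm:norms}}

Both inequalities are invariant under scaling of the norm. We use that a standard Gaussian vector in $\R^k$ has expected Euclidean norm at least $\sqrt{k/2}$.

For the spectral norm with $m\le n$, we have $\rho=\sqrt m$ and $\E\|Z\|_{(i)}\le\sqrt m+\sqrt n\le2\sqrt n$ \citep{ds}. The Gaussian Poincar\'e inequality gives $\E\|Z\|_{(i)}^2\le4n+1$. Hence $\rho^2\E\|Z\|_{(i)}^2\le5D$. From $\|Z\|_2^2\le\|Z\|_{(i)}\|Z\|_{(i)\star}$ and the Cauchy--Schwarz inequality, we get
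\[
\E\|Z\|_{(i)\star}\ge\frac{(\E\|Z\|_2)^2}{\E\|Z\|_{(i)}}\ge\frac D{4\sqrt n}=\frac14\rho\sqrt D .
\]

Each of the other norms is the maximum of the Euclidean norms of $a$ disjoint groups of $k$ entries, where $ak=D$. Its dual is the sum of these norms. Thus $\rho=\sqrt a$ and $\E\|Z\|_{(i)\star}\ge a\sqrt{k/2}=\rho\sqrt{D/2}$. Moreover, $\E\exp(\|Z\|_{(i)}^2/4)\le a2^{k/2}$. Jensen's inequality gives $\rho^2\E\|Z\|_{(i)}^2\le a(4\log a+2k\log2)\le4D\log(2D)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We use the following form of Dvoretzky's theorem \citep{flm}. If a norm on $\R^D$ satisfies $\|\cdot\|_\star\le\rho\|\cdot\|_2$, then there is a subspace of dimension at least $c(\E\|Z\|_\star/\rho)^2$ on which
\[
\|a\|_\star\ge\frac{\E\|Z\|_\star}{2\sqrt D}\,\|a\|_2 .
\]
By Assumption~\ref{as:norm}, there is thus a Euclidean isometric embedding $E:\R^d\to\R^D$, with $cD\le d\le D$, such that $\|Ea\|_{(i)\star}\ge\rho\|a\|_2/8$. The map $W:=E^\top/\rho$ satisfies
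\begin{equation}\label{eq:W}
\|WH\|_2\le\|H\|_{(i)},\qquad\|W^\top a\|_2=\frac{\|a\|_2}\rho,\qquad
\frac{\|a\|_2}8\le\|W^\top a\|_{(i)\star}\le\|a\|_2 .
\end{equation}

Split the layers into two groups $\mathcal P_1$ and $\mathcal P_2$, each of size at least $p/3$. Given a two-layer Euclidean problem $F_\xi$ and scales $\epsilon',\lambda>0$, define
\[
f_\xi(X):=\epsilon'\lambda\,F_\xi\Big(\frac1\lambda\sum_{i\in\mathcal P_1}WX_i,\ \frac1\lambda\sum_{i\in\mathcal P_2}WX_i\Big).
\]
Then $\nabla_if_\xi$ equals $\epsilon'W^\top\nabla_xF_\xi$ for $i\in\mathcal P_1$, and $\epsilon'W^\top\nabla_yF_\xi$ for $i\in\mathcal P_2$. A call to $f_\xi$ can be answered by one call to $F_\xi$. By \eqref{eq:W}, if $F$ has the parameters $(\Delta_F,L_F,\sigma_F,\delta_F)$, then $f$ has the parameters
\begin{equation}\label{eq:scale}
\Big(\epsilon'\lambda\Delta_F,\ \frac{\epsilon'L_F}\lambda,\ \frac{\epsilon'\sigma_F}\rho,\ \frac{\epsilon'\delta_F}{\rho\lambda}\Big),
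\qquad\text{and}\qquad
\cG(X)\ge\frac{\epsilon'}{24}\big(\|\nabla_xF\|_2+\|\nabla_yF\|_2\big).
\end{equation}
Choose $\epsilon':=C_3\epsilon$ with $C_3$ so large that the conclusion of Proposition~\ref{pr:hard} implies $\E[\cG(\hat X)]>\epsilon$. Next choose $s:=c_3\rho\sigma/\epsilon$ with $c_3\le1$ so small that the third parameter in \eqref{eq:scale} is at most $\sigma$ in all three rows. By \eqref{eq:regime}, we have $s\ge200$ and $\log(sd)\le\ell$. Below, $C_4\ge1$ is a large absolute constant, $c_4\le1$ is a small one, and
\[
T:=\Big\lfloor\frac{c_4\Delta}{\epsilon\lambda}\Big\rfloor .
\]
Whenever $T\ge1$, the initial gap of $f$ is at most $\Delta$. We always take $\lambda\ge\epsilon/L$. Hence $T\le L\Delta/\epsilon^2$, and the dimension condition of Proposition~\ref{pr:hard} follows from \eqref{eq:regime}.

First take $\lambda:=C_4\epsilon/L$. Then $T\ge1$ by \eqref{eq:regime}, and rows 2 and 3 give admissible problems. Therefore
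\begin{equation}\label{eq:additive}
K_\epsilon\ge\max\Big\{T,\frac{s^2}4\Big\}\ge c\,\frac{L\Delta+\rho^2\sigma^2}{\epsilon^2}.
\end{equation}

For row 1, take
\[
\lambda:=C_4\max\Big\{\frac\epsilon L,\ \frac{\sigma\sqrt\ell}{\delta d^{1/4}}\Big\}.
\]
By \eqref{eq:scale}, the Hessian-variance constant of $f$ is at most $C\sigma/(\lambda d^{1/4})\le\delta$. Its smoothness constant is at most
\[
\frac C\lambda\Big(\epsilon+\frac{\rho\sigma\sqrt\ell}{d^{1/4}}\Big)\le\frac C{C_4}(L+\rho\delta)\le L,
\]
where we use $\rho\delta\le L$. Thus $K_\epsilon\ge cTs^2$, which is also true if $T=0$. Combining this with $K_\epsilon\ge s^2/4$, we arrive at
\[
K_\epsilon\ge c(T+1)s^2\ge c\,\frac{\Delta}{\epsilon\lambda}\cdot\frac{\rho^2\sigma^2}{\epsilon^2}
\ge c\min\left\{\ell^{-1/2}D^{1/4}\frac{\rho^2\sigma\delta\Delta}{\epsilon^3},\ \frac{\rho^2\sigma^2L\Delta}{\epsilon^4}\right\}.
\]
Averaging this bound with \eqref{eq:additive} proves the theorem. \qed

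\end{document}
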